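# Compatible complier distributions without monotonicity and with an unmeasured covariate shared across arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Complier outcomes are generally observed only in mixtures with other principal strata. Park, Lu and Yang (2026) showed that the compatible pairs of complier outcome distributions form a product set when there are no defiers and departures from principal ignorability are bounded separately in two assignment arms. We characterize the compatible distributions in a larger family of models. The share of defiers may be unknown, and the departures may also be bounded jointly across arms, as when one unmeasured covariate causes them. The characterization covers the complier probability and the joint law of both potential outcomes, and it yields sharp bounds on effects and policy values. Without the joint bound, the product theorem holds without monotonicity and for any number of arms. With it, two inequalities link the arms. They can shorten the effect interval by an arbitrarily large factor while leaving each arm's interval unchanged. We also determine when armwise departures can always be attributed to a single covariate of the same strength, and how much stronger it may otherwise have to be.

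## 1 Introduction

An offer of treatment changes what some people receive and leaves others unaffected. Those who are treated exactly when offered are the compliers (Frangakis and Rubin, 2002). They share an observed group with always-takers in one arm and with never-takers in the other. Randomization therefore leaves their outcome distributions only partly determined.

Consider the Oregon Medicaid lottery (Finkelstein et al., 2012). An unrecorded trait, such as the severity of a chronic illness, may distinguish compliers both from people who would enroll anyway and from people who would never enroll. That trait exists before the lottery and has to explain both arms at once. An analyst may also be unwilling to assume that selection never discourages enrollment. Which complier distributions remain possible?

Principal ignorability (PI) identifies complier effects by assuming that measured covariates explain outcome differences between strata (Ding and Lu, 2017; Jiang et al., 2022). Trimming bounds make no such assumption (Zhang and Rubin, 2003; Lee, 2009), and sensitivity analyses lie between these extremes (Nguyen et al., 2024). The closest work is Park, Lu and Yang (2026), who adapt marginal sensitivity analysis (Tan, 2006; Dorn and Guo, 2023) to complier membership. Their Theorem 1 states that, under monotonicity, any two armwise admissible complier laws arise from one full-data law. They leave non-monotonic receipt for future work.

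Chen, Harhay and Li (2026) allow defiers but treat the odds ratio between potential receipts as known. They restrict stratum means and also obtain a product set. Ohnishi (2026) bounds principal effects of sequential treatments under a specified odds ratio, and Noack (2021) relaxes monotonicity under an exclusion restriction. For population effects in instrumental variable models, Qi and Xiong (2026) and Olivas-Martinez and Tchetgen Tchetgen (2026) study when a bound on treatment odds given both potential outcomes prevents armwise bounds from being attained together.

Our main result, Theorem 1, extends the theorem of Park, Lu and Yang in three ways. It removes monotonicity without specifying the stratum probabilities. It allows a bound on the departure from PI for both potential outcomes together, under which the product form can fail. It also characterizes the joint complier law, as well as its two marginals. We then derive sharp bounds, and we identify the reason for the product form: the comparisons that their model makes between arms and strata contain no cycle.

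Several ideas in the proofs come from elsewhere. Representing a bounded likelihood ratio by a binary label is standard in differential privacy (Kairouz et al., 2017). Joining distributions through a common law of labels is the argument of Fine (1982) for Bell inequalities. Under monotonicity and with finitely many outcome values, the label problem to which we reduce Theorem 1(i) is an instance of Pironio (2014, Theorem 1). Our direct construction also handles general outcomes and the inequality constraints created by defiers. The joint-law condition follows the pattern of Kellerer (1961) and Strassen (1965), and the role of cycles follows Vorob'ev (1962).

Section 2 gives the setting and Section 3 the characterization. Section 4 derives sharp bounds, Section 5 treats several arms, and Section 6 works out an example. Proofs are in the Appendix.

## 2 Problem setup

### 2.1 Assignment and receipt

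The observed data $(X,Z,S,Y)$ have law $P$. The covariates $X$ take values in a standard Borel space, assignment $Z$ and receipt $S$ are binary, and the outcome $Y$ is real. Potential values under assignment $z$ are $S(z)$ and $Y(z)$. Write $z'=1-z$.

**Assumption 1 (Consistency).** $S=S(Z)$ and $Y=Y(Z)$.

**Assumption 2 (Exchangeability and positivity).** $(S(0),S(1),Y(0),Y(1))$ is independent of $Z$ given $X$, and $0<P(Z=1\mid X)<1$.

Let $p_z(x)=P(S=z\mid X=x,Z=z)$. Given $X=x$ and $Z=z$, let $F_z$ be the law of $Y$ when $S=z$, and $\bar F_z$ its law when $S=z'$. Laws of empty cells are arbitrary. We usually suppress $x$.

### 2.2 Principal strata

Let $U=(S(0),S(1))$. The strata $01$, $11$, $00$ and $10$ are the compliers, always-takers, never-takers and defiers.

**Assumption 3 (Defier bound).** $\Pr(U=10\mid X)\le\delta(X)$ for a given measurable $\delta$ with values in $[0,1]$.

The choice $\delta=0$ is monotonicity, and $\delta=1$ assumes nothing. Put $c(x)=\Pr(U=01\mid X=x)$ and $\pi_C=p_0+p_1-1$. Stratum $zz$ has probability $p_z-c$, and defiers have probability $c-\pi_C$. Hence $c$ must belong to
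$$
\mathcal C(x)=\big[\max(0,\pi_C),\ \min(p_0,p_1,\pi_C+\delta)\big].
$$
Given $X=x$, let $G$ be the complier law of $(Y(0),Y(1))$, with marginals $G_0$ and $G_1$.

## 3 Armwise and joint sensitivity to principal ignorability

### 3.1 The sensitivity model

For measures $\mu$ and $\nu$, write $\mu\sim_\Gamma\nu$ if $\Gamma^{-1}\nu\le\mu\le\Gamma\nu$. The relation $\sim_\infty$ always holds. For $z=0,1$, wherever both strata have positive conditional probability, we require
$$
\mathcal L\{Y(z)\mid X,U=zz\}\sim_{\Lambda_z}G_z, \tag{1}
$$
$$
\mathcal L\{Y(0),Y(1)\mid X,U=zz\}\sim_{\Gamma_z}G. \tag{2}
$$
Here $1\le\Lambda_z<\infty$ and $1<\Gamma_z\le\infty$. Since (2) implies (1) at level $\Gamma_z$, we take $\Lambda_z\le\Gamma_z$ without loss of generality. Defiers never share an observed cell with compliers, and their outcomes are unrestricted.

Let $\mathfrak P$ be the class of full-data laws that induce $P$ and satisfy Assumptions 1–3, (1) and (2). The model of Park, Lu and Yang is the case $\delta=0$, $\Gamma_0=\Gamma_1=\infty$. Their armwise class, evaluated at a complier probability $c>0$ with $\gamma_z=c/p_z$, is
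$$
\mathcal G_z(c)=\Big\{WF_z:\ \underline w_z\le W\le\overline w_z,\ \int W\,dF_z=1\Big\},
$$
where
$$
\underline w_z=\frac1{\gamma_z+\Lambda_z(1-\gamma_z)},\qquad
\overline w_z=\frac1{\gamma_z+\Lambda_z^{-1}(1-\gamma_z)}.
$$
This class shrinks as $c$ increases.

### 3.2 Interpretation through one unmeasured covariate

Ding and Lu (2017, Assumption 6) formulate PI as independence of $Y(z)$ and $U$ given $X$, for each $z$. Suppose this holds among non-defiers once an unmeasured covariate $V$ is added to $X$. Suppose also that knowing $V$ changes the odds of stratum $zz$ against compliers by at most a factor $\Gamma_z$, that is,
$$
\mathcal L(V\mid X,U=zz)\sim_{\Gamma_z}\mathcal L(V\mid X,U=01).
$$
Redraw $Y(0)$ and $Y(1)$ independently given $(X,V)$ among non-defiers. This preserves $P$ and every stratum's marginal outcome laws, and the new law satisfies (2). Conversely, under (2) one may take $V=(Y(0),Y(1))$.

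For marginal complier laws, therefore, (2) says that the same covariate explains both arms. It compares outcomes across levels of receipt, so the data can refute it.

### 3.3 Characterization of compatible complier distributions

Call $(c,G)$ *compatible* if some law in $\mathfrak P$ has complier probability $c(X)$ and, where $c(X)>0$, conditional complier law $G$. Define compatibility of $(c,G_0,G_1)$ in the same way.

Write $\|\mu\|$ for the mass of a nonnegative measure and $\mu_+$ for the positive part of a signed measure. Let $\mu\wedge\nu$ be the measure whose density is the minimum of the two densities.

At a covariate value with $c>0$, restriction (2) is active for
$$
J=\{j\in\{0,1\}:\Gamma_j<\infty,\ c<p_j\}.
$$
For $j\in J$, put
$$
R_j=\frac{p_jF_j-cG_j}{p_j-c},\qquad T_j=\frac{(1-p_{j'})\bar F_{j'}}{p_j-c}.
$$
In stratum $jj$, the law of $Y(j)$ must equal $R_j$, and the law of $Y(j')$ cannot exceed $T_j$. With $k_j=\Gamma_j-\Gamma_j^{-1}$, define
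$$
A_j=\frac{R_j-\Gamma_j^{-1}G_j}{k_j},\qquad
B_j=\frac{T_j-\Gamma_j^{-1}G_{j'}}{k_j},\qquad
\alpha_j=\frac1{1+\Gamma_j}.
$$
These are explicit functions of $P$ and the candidate $(c,G_0,G_1)$.

**Theorem 1 (Compatible complier distributions).** *Let $c$ be measurable with $c(X)\in\mathcal C(X)$ almost surely, and let the candidate laws depend measurably on $x$.*

*(i) The triple $(c,G_0,G_1)$ is compatible if and only if, at almost every $x$ with $c(x)>0$,*
$$
G_z\in\mathcal G_z(c)\ \text{ for } z=0,1,\qquad B_j\ge0\ \text{ for } j\in J, \tag{C1}
$$
$$
\|B_j\wedge G_{j'}\|\ge\alpha_j\quad\text{for } j\in J, \tag{C2}
$$
*and, when $J=\{0,1\}$,*
$$
\|A_j\wedge B_{j'}\|+\|B_j\wedge(G_{j'}-A_{j'})\|\ge\alpha_j\quad\text{for } j=0,1. \tag{C3}
$$

*(ii) The pair $(c,G)$ is compatible if and only if, at almost every $x$ with $c(x)>0$, (C1) holds and*
$$
A_j(E)\le G\{y_j\in E,\ y_{j'}\notin D\}+B_j(D) \tag{C4}
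$$
*for all $j\in J$ and all Borel sets $E,D\subseteq\mathbb R$.*

For a given $c$, each condition in (C1) and (C2) concerns a single arm. The two scalar inequalities (C3) carry all the dependence between arms, whatever the outcome distributions.

**Corollary 1 (The product theorem does not need monotonicity).** *Let $\Gamma_0=\Gamma_1=\infty$ and $\pi_C(X)>0$ almost surely. For every $\delta$, the conditional pairs $(G_0,G_1)$ induced by $\mathfrak P$ form the set $\mathcal G_0(\pi_C)\times\mathcal G_1(\pi_C)$. Every coupling of such a pair also occurs.*

At $\delta=0$ this gives Theorem 1 of Park, Lu and Yang. Chen, Harhay and Li (2026, Proposition 3) make the related observation that monotonicity is least favorable for conditional complier effects in their model.

**Corollary 2 (The joint restriction under monotonicity).** *Let $\delta=0$, $0<\pi_C<\min(p_0,p_1)$ and $\Gamma_0=\Gamma_1=\Gamma<\infty$. A pair in $\mathcal G_0(\pi_C)\times\mathcal G_1(\pi_C)$ is compatible if and only if, almost surely and for $z=0,1$, we have $\bar F_z\sim_\Gamma G_z$ and*
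$$
\|(R_z-\bar F_z)_+\|+\big\|\{R_{z'}+\bar F_{z'}-(\Gamma+\Gamma^{-1})G_{z'}\}_+\big\|\le1-\Gamma^{-1}. \tag{3}
$$

The first term of (3) is the total variation distance between always-takers and never-takers in one arm. The second is large when both strata depart from compliers in the same direction in the other arm. One covariate of limited strength cannot make both terms large.

## 4 Identification of sensitivity bounds

Consider a target
$$
\theta=\mathbb E[\phi_0(X,Y(0))+\phi_1(X,Y(1))\mid U=01].
$$
The choice $(\phi_0,\phi_1)=(-y,y)$ gives the complier effect. The choice $\phi_z=y\,\mathbf 1\{d(x)=z\}$ gives the value of a policy $d$, and differences of policy values have the same form. Let $M_z=p_zF_z+(1-p_z)\bar F_z$, and assume $\mathbb E\int|\phi_z(X,y)|\,M_z(dy\mid X)<\infty$.

For $c>0$, let $\omega(x,c)$ be the supremum of $\sum_z\int\phi_z\,dG_z$ subject to (C1)–(C3), with $\sup\emptyset=-\infty$. Set $\omega(x,0)=0$.

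Put $f_z=dF_z/dM_z$. If $G_z=WF_z$, the $M_z$-densities of $G_z$, $A_z$ and $B_{z'}$ at $y$ are the following affine functions of $w=W(y)$:
$$
g=wf_z,\qquad
a=\frac1{k_z}\Big(\frac{p_zf_z-cg}{p_z-c}-\frac g{\Gamma_z}\Big),\qquad
b=\frac1{k_{z'}}\Big(\frac{1-p_zf_z}{p_{z'}-c}-\frac g{\Gamma_{z'}}\Big).
$$
Let $I_z(y)$ be the interval $[\underline w_z,\overline w_z]$, intersected with $\{w:b\ge0\}$ when $z'\in J$. Define
$$
\nu_z(y)=\max_{w\in I_z(y)}\Big[(\phi_z-q_z)g+\xi_{z'}(b\wedge g)+\lambda_z(a\wedge b)+\lambda_{z'}\{b\wedge(g-a)\}\Big].
$$
Here and below, terms containing $\xi_j$ are omitted if $j\notin J$. Terms containing $\lambda_0$ or $\lambda_1$ are omitted unless $J=\{0,1\}$. The maximum occurs at an endpoint or at one of at most three kinks.

**Theorem 2 (Sharp bounds).**

*(i) For almost every $x$ and every positive $c\in\mathcal C(x)$, we have $\omega(x,c)=-\infty$ if some $I_z(y)$ is empty with positive $M_z$-probability. Otherwise,*
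$$
\omega(x,c)=\inf_{q\in\mathbb R^2,\ \xi,\lambda\in[0,\infty)^2}\ \sum_{z=0}^1\Big\{q_z-(\xi_z+\lambda_z)\alpha_z+\int\nu_z\,dM_z\Big\}. \tag{4}
$$

*(ii) Suppose $\mathfrak P\ne\emptyset$ and $P\{\pi_C(X)>0\}>0$. The supremum of $\theta$ over $\mathfrak P$ is attained, and it is the unique root $t$ of*
$$
\mathbb E\Big[\max_{c\in\mathcal C(X)}c\{\omega(X,c)-t\}\Big]=0. \tag{5}
$$
*The sharp lower bound follows by changing the signs of $\phi_0$ and $\phi_1$.*

Equation (5) uses the fractional programming device of Dinkelbach (1967). When $J=\emptyset$, only the cutoffs $q_z$ remain in (4). It is then the quantile representation of Park, Lu and Yang at complier fractions $c/p_z$.

Even in the setting of Corollary 1, defiers change the bounds on $\theta$, because they change the covariate distribution of compliers. For example, take two equally likely covariate values, $p_0=p_1=3/5$, $\Lambda_z=1$ and $\Gamma_z=\infty$. Let the conditional effects be $2$ and $-1$. Monotonicity gives the effect $1/2$. With $\delta=1$, each $c(x)$ ranges over $[1/5,3/5]$, and the sharp bounds are $-1/4$ and $5/4$.

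## 5 Several arms and receipt levels

Now let there be $K$ arms and finitely many receipt levels, with $U=(S(1),\dots,S(K))$ and target stratum $u^*$. We keep consistency, exchangeability and positivity, and work at a fixed covariate value. Let $p_z$ and $F_z$ be the probability and outcome law of the cell $S=u_z^*$ in arm $z$. In (1), replace stratum $zz$ by the rest of that cell, $\{S(z)=u^*_z,\ U\ne u^*\}$.

**Proposition 1 (Armwise restrictions).** *Restrict the vector of stratum probabilities to any closed set, possibly the whole simplex. Among such vectors that reproduce the observed receipt probabilities, suppose the least probability of $u^*$ is $\underline c>0$. Under (1) alone, the compatible tuples $(G_1,\dots,G_K)$ form the set $\prod_z\mathcal G_z(\underline c)$.*

We next ask whether a single covariate can generate given armwise departures. Number the strata that are compared with $u^*$ as $1,\dots,m$. A *comparison graph* is a bipartite graph between arms and these strata. An edge $(z,j)$ means that the covariate must explain how $Y(z)$ differs between strata $j$ and $u^*$.

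A *$\Lambda$-array* consists of probability laws $G_z$ for the arms and $R_{zj}\sim_\Lambda G_z$ for the edges. It is *$\Gamma$-realizable* if there are probability laws $G,R_1,\dots,R_m$ on $\mathbb R^K$ such that $R_j\sim_\Gamma G$, the marginals of $G$ are the $G_z$, and the $z$th marginal of $R_j$ is $R_{zj}$ for every edge. These are the stratum-specific laws of a covariate $V$, with $Y(z)=V_z$ in stratum $u^*$ and along the edges.

For $m\ge2$, let $\kappa_m(\Lambda)$ be the positive solution of
$$
\kappa-\frac{(m-1)\Lambda}{\kappa}=m\Lambda-(m-1)\Big(1+\frac1\Lambda\Big). \tag{6}
$$

**Theorem 3 (Strength of a common covariate).** *Let $1<\Lambda<\infty$.*

*(i) Every $\Lambda$-array on a comparison graph is $\Lambda$-realizable if and only if the graph has no cycle.*

*(ii) Let the graph be complete, with $K,m\ge2$. If $\Lambda\ge m-1$, every $\Lambda$-array is $\Gamma$-realizable if and only if $\Gamma\ge\kappa_m(\Lambda)$. If $\Lambda<m-1$, the level $\Gamma=(m-1)\Lambda$ suffices.*

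In the two-arm problem, restriction (1) corresponds to two disjoint edges, while (2) corresponds to a four-cycle. For $m=2$, part (ii) is exact for every $\Lambda$. For instance, $\kappa_2(2)\approx3.14$ and $\kappa_2(5)\approx9.34$.

Coupling the arms independently guarantees only $\Gamma=\Lambda^K$. In contrast, (6) gives $\kappa_m(\Lambda)<m\Lambda$ for any number of arms, with $\kappa_m(\Lambda)/\Lambda\to m$ as $\Lambda\to\infty$.

## 6 An exact numerical example

The following family shows how much (C3) can matter. There are two arms, no covariates and no defiers. Fix $\Gamma>1$ and $\rho\ge1$, and put
$$
\alpha=\frac1{1+\Gamma},\qquad \sigma=\Gamma+\Gamma^{-1},\qquad \bar s=\frac{\Gamma-1}{\rho\Gamma+1}.
$$
In both arms, let $\Lambda_z=\Gamma$ and
$$
p_z=\frac{\rho+1}{\rho+2},\qquad
F_z=\mathrm{Bernoulli}\Big(\frac{\rho\alpha+1-\alpha}{\rho+1}\Big),\qquad
\bar F_z=\mathrm{Bernoulli}(1-\alpha).
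$$
Write the complier means as $\alpha+s_0$ and $\alpha+s_1$.

**Proposition 2 (Unbounded gain from joint compatibility).** *With $\Gamma_0=\Gamma_1=\infty$, the compatible set of $(s_0,s_1)$ is $[0,\bar s]^2$. With $\Gamma_0=\Gamma_1=\Gamma$, it is*
$$
\big\{(s_0,s_1)\in[0,\bar s]^2:\ \rho s_0\le(\rho+\sigma)s_1,\ \ \rho s_1\le(\rho+\sigma)s_0\big\}.
$$
*Both projections are still $[0,\bar s]$, but the effect interval $[-\bar s,\bar s]$ shrinks by the factor $1+\rho/\sigma$.*

For $\Gamma=2$ the values are as follows.

| Complier share | Armwise effect bounds | Joint effect bounds | Width ratio |
|---|---|---|---|
| $1/3$ ($\rho=1$) | $\pm1/3$ | $\pm5/21$ | $1.4$ |
| $4/5$ ($\rho=8$) | $\pm1/17$ | $\pm5/357$ | $4.2$ |
| $9/10$ ($\rho=18$) | $\pm1/37$ | $\pm5/1517$ | $8.2$ |

The ratio is unbounded as compliance approaches one. Since the projections do not change, no analysis that bounds the two means separately can obtain this gain.

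## 7 Discussion

Monotonicity is not what makes the compatible set a product. With armwise restrictions and $\pi_C>0$, defiers affect the bounds only through the covariate weights. The product form can fail once a single covariate must explain a cycle of comparisons, and in the two-arm problem (C3) describes that failure completely.

A finite $\Gamma_z$ is a substantive assumption. It may be unsuitable when receipt itself strongly changes the outcome distribution, in which case the results with $\Gamma_z=\infty$ still apply. This paper concerns identification, and estimation of (5) is left open. So are an explicit analogue of (C3) when defiers' outcomes are also restricted, and the exact constant in Theorem 3(ii) for $\Lambda<m-1$.

## Appendix A. Supporting representations

We use two published theorems.

- **Selection** (Kechris, 1995, Theorem 18.18). Suppose a Borel subset of the product of a standard Borel space and a Polish space has compact sections over the first factor. Then its projection onto that factor is Borel, and it has a Borel selector there.
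- **Minimax** (Sion, 1958). Suppose a real function on the product of a compact convex set and a convex set is concave and upper semicontinuous in the first argument, and convex and lower semicontinuous in the second. Then the supremum over the first and the infimum over the second commute.

### A.1 Reduction to one covariate value

Write a law of $(U,Y(0),Y(1))$ as $Q=(Q_u)$, where $Q_u$ is the subprobability law of the outcomes on $\{U=u\}$. Let $Q_u^z$ be its $y_z$-marginal. Let $\mathcal Q(x)$ consist of the laws with $\|Q_{10}\|\le\delta$ and, for $z=0,1$,
$$
Q_{01}^z+Q_{zz}^z=p_zF_z,\qquad Q_{z'z'}^z+Q_{10}^z=(1-p_z)\bar F_z, \tag{7}
$$
$$
\|Q_{01}\|\,Q_{zz}^z\sim_{\Lambda_z}\|Q_{zz}\|\,Q_{01}^z,\qquad
\|Q_{01}\|\,Q_{zz}\sim_{\Gamma_z}\|Q_{zz}\|\,Q_{01}.
$$
The last line restates (1) and (2), and it holds trivially when either stratum is empty.

**Lemma A.1.** *The laws in $\mathfrak P$ correspond to the measurable maps $Q$ with $Q(X)\in\mathcal Q(X)$ almost surely. The graph of $\mathcal Q$ is Borel, and its sections are compact under weak convergence. Both properties persist after adding the constraint $Q_{01}=cG$, or the constraints $Q_{01}^z=cG_z$.*

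*Proof.* Assumptions 1 and 2 give (7). Conversely, draw $(X,Z)$ from $P$, draw $(U,Y(0),Y(1))$ from $Q(X)$ independently of $Z$ given $X$, and define $(S,Y)$ by consistency. By (7), the observed law is $P$.

Each constraint can be checked on a countable algebra generating the Borel sets, so the graph is Borel. Each can also be checked against nonnegative bounded continuous functions, so the sections are closed. They are tight because (7) fixes the law of each $Y(z)$. ∎

By the selection theorem, it suffices to prove Theorem 1 at a fixed $x$. If $c=0\in\mathcal C(x)$, the sensitivity restrictions are void. Giving each stratum the product of the outcome laws of its two observed cells then produces an element of $\mathcal Q(x)$.

### A.2 Binary labels

For probability laws $R,G$ and $1<\Gamma<\infty$, rescaling $dR/dG$ shows that
$$
R\sim_\Gamma G\iff R=\{\Gamma^{-1}+(\Gamma-\Gamma^{-1})h\}\,G\ \text{ for some }0\le h\le1. \tag{8}
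$$
The measure on the right has mass one exactly when $\int h\,dG=1/(1+\Gamma)$. We read $h$ as the conditional probability that a binary label equals one.

We also use *gluing*. Suppose laws of $(Y_z,H)$ are given for all arms, and the finite-valued $H$ has the same law in each. Drawing $H$, and then drawing the $Y_z$ independently given $H$, realizes all these laws at once.

**Lemma A.2.** *Fix $x$ and a positive $c\in\mathcal C(x)$. There is $Q\in\mathcal Q(x)$ with $Q_{01}=cG$ if and only if (C1) holds and there are jointly distributed $(Y_0,Y_1)\sim G$ and binary $(H_j)_{j\in J}$ with*
$$
\Pr(Y_j\in\cdot\,,H_j=1)=A_j,\qquad \Pr(Y_{j'}\in\cdot\,,H_j=1)\le B_j\qquad(j\in J). \tag{9}
$$
*Moreover, (C1) implies $0\le A_j\le G_j$ and $\|A_j\|=\alpha_j$.*

*Proof.* **Necessity.** The first equation in (7) gives $G_z=WF_z$ for some $W$. If $c=p_z$, then $W=1$, as $\mathcal G_z(c)$ requires. Otherwise (1) reads
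$$
\Lambda_z^{-1}W\le\frac{1-\gamma_zW}{1-\gamma_z}\le\Lambda_zW,
$$
which is equivalent to $\underline w_z\le W\le\overline w_z$. Since $\Lambda_j\le\Gamma_j$, this equivalence and (8) also prove the last assertion of the lemma.

For $j\in J$, apply (8) to $Q_{jj}/(p_j-c)$ and $G$, and draw $H_j$ with success probability $h(Y_0,Y_1)$. By (7), the $y_j$-marginal of $Q_{jj}/(p_j-c)$ is $R_j$, and its other marginal is at most $T_j$. This gives (9), and hence $B_j\ge0$.

**Sufficiency.** Set $Q_{01}=cG$. For $j\in J$, set
$$
Q_{jj}=(p_j-c)\big[\Gamma_j^{-1}G+k_j\Pr\{(Y_0,Y_1)\in\cdot\,,H_j=1\}\big].
$$
For $j\notin J$, let $Q_{jj}$ be the product of $p_jF_j-cG_j$ in coordinate $j$ and $\bar F_{j'}$ in coordinate $j'$. The first factor is nonnegative because $\gamma_j\overline w_j\le1$. In both cases,
$$
Q_{jj}^j=p_jF_j-cG_j,\qquad Q_{jj}^{j'}\le(1-p_{j'})\bar F_{j'}.
$$
For $j\in J$ this follows from (9). For $j\notin J$ it follows from $p_j-c\le1-p_{j'}$.

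The two residuals $(1-p_z)\bar F_z-Q_{z'z'}^z$ are therefore nonnegative, and each has mass $c-\pi_C\le\delta$. Let $Q_{10}$ be any measure with these marginals. Then (7) holds. Restriction (1) follows from (C1). Restriction (2) follows from (8) for $j\in J$ and is void otherwise. ∎

## Appendix B. Proofs of main results

### B.1 Proof of Theorem 1(i)

By Appendix A, we may fix $x$ and $c>0$ and assume (C1). It remains to decide when (9) can hold with $Y_z\sim G_z$.

**Necessity.** The measure $\Pr(Y_{j'}\in\cdot\,,H_j=1)$ has mass $\alpha_j$ and lies below both $B_j$ and $G_{j'}$. This gives (C2). If $J=\{0,1\}$, then (9) also gives
$$
\Pr(Y_j\in\cdot\,,H_j=1,H_{j'}=1)\le A_j\wedge B_{j'},
$$
$$
\Pr(Y_{j'}\in\cdot\,,H_j=1,H_{j'}=0)\le B_j\wedge(G_{j'}-A_{j'}).
$$
The masses on the left sum to $\alpha_j$, which proves (C3).

**Sufficiency.** If $J=\emptyset$, any coupling works. If $J=\{j\}$, put $\tilde B=B_j\wedge G_{j'}$ and prescribe
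$$
\Pr(Y_j\in\cdot\,,H_j=1)=A_j,\qquad \Pr(Y_{j'}\in\cdot\,,H_j=1)=\alpha_j\tilde B/\|\tilde B\|.
$$
By (C2), the second measure is at most $\tilde B$. Both have mass $\alpha_j$, so gluing gives (9).

Now let $J=\{0,1\}$. In arm $z$, put $a=dA_z/dG_z$ and $b=d(B_{z'}\wedge G_z)/dG_z$. Both take values in $[0,1]$. Define
$$
r_z=\int a\wedge b\,dG_z,\qquad n_z=\int(1-a)\wedge b\,dG_z,\qquad \beta_z=\int b\,dG_z.
$$
Then $r_z\le\alpha_z$ and $r_z+n_z\ge\beta_z$. Conditions (C2) and (C3) say that $\beta_z\ge\alpha_{z'}$ and $r_{z'}+n_z\ge\alpha_{z'}$. Hence $t=\min(r_0,r_1)$ satisfies
$$
t\le r_z,\qquad 0\le\alpha_{z'}-t\le n_z\qquad(z=0,1). \tag{10}
$$

The functions $(a+b-1)_+\le a\wedge b$ have integrals $\beta_z-n_z$ and $r_z$. Choose a convex combination $f^*$ of them with integral $\max(t,\beta_z-n_z)$, and put $g^*=b-f^*$. Then $0\le f^*\le a$ and $0\le g^*\le1-a$. By (10) and (C2),
$$
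\int g^*\,dG_z=\min(\beta_z-t,\,n_z)\ge\alpha_{z'}-t.
$$
Multiply $f^*$ and $g^*$ by constants in $[0,1]$ to obtain $f$ and $g$ with integrals $t$ and $\alpha_{z'}-t$.

Given $Y_z\sim G_z$, let $(H_z,H_{z'})$ take the values $(1,1)$, $(1,0)$, $(0,1)$, $(0,0)$ with probabilities
$$
f,\qquad a-f,\qquad g,\qquad 1-a-g.
$$
Then $\Pr(H_z=1\mid Y_z)=a$ and $\Pr(H_{z'}=1\mid Y_z)=f+g\le b$, which are the requirements of (9) in arm $z$. In both arms,
$$
\Pr(H_0=1)=\alpha_0,\qquad \Pr(H_1=1)=\alpha_1,\qquad \Pr(H_0=H_1=1)=t.
$$
The law of $(H_0,H_1)$ is thus the same in both arms, and gluing completes the construction. ∎

### B.2 Proof of Theorem 1(ii)

**Necessity.** Split the event $\{Y_j\in E,\ H_j=1\}$ according to whether $Y_{j'}\in D$, and use (9).

**Sufficiency.** Given $(Y_0,Y_1)\sim G$, the labels can be drawn separately, so fix $j\in J$. We first show that (C4) remains true with $\tilde B=B_j\wedge G_{j'}$ in place of $B_j$. Choose a Borel set $D_0$ on which $\tilde B=B_j$ and off which $\tilde B=G_{j'}$. Applying (C4) to $D\cap D_0$ gives
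$$
A_j(E)\le G\{y_j\in E,\ y_{j'}\notin D\}+G_{j'}(D\setminus D_0)+B_j(D\cap D_0).
$$
The last two terms sum to $\tilde B(D)$.

Let $a=dA_j/dG_j$ and $b=d\tilde B/dG_{j'}$. In $L^2(G_j)\times L^2(G_{j'})$, consider
$$
\mathcal K=\big\{\big(\mathbb E[h\mid Y_j]-v,\ -\mathbb E[h\mid Y_{j'}]-w\big):\ 0\le h(Y_0,Y_1)\le1,\ \ v,w\ge0\big\}.
$$
This is the sum of a weakly compact convex set and a closed convex cone, so it is closed and convex.

Suppose $(a,-b)\notin\mathcal K$. Strict separation gives square-integrable $\phi$ and $\chi$, which are nonnegative because $v$ and $w$ are unrestricted above, such that
$$
\int\phi\,dA_j-\int\chi\,d\tilde B>\sup_h\mathbb E\big[h\{\phi(Y_j)-\chi(Y_{j'})\}\big]=\mathbb E\{\phi(Y_j)-\chi(Y_{j'})\}_+.
$$
Apply (C4), with $\tilde B$, to $E=\{\phi>s\}$ and $D=\{\chi>s\}$, and integrate over $s>0$. This gives the reverse inequality, a contradiction.

Hence some $h$ satisfies $\mathbb E[h\mid Y_j]\ge a$ and $\mathbb E[h\mid Y_{j'}]\le b$. Draw $H_j$ with success probability $h\,a(Y_j)/\mathbb E[h\mid Y_j]$, where $0/0=0$. This probability is at most $h$, so (9) holds and Lemma A.2 applies. ∎

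### B.3 Proofs of Corollaries 1 and 2

In Corollary 1, $J=\emptyset$. Both parts of Theorem 1 therefore require only $G_z\in\mathcal G_z(c)$. These classes shrink as $c$ increases, and the least element of $\mathcal C(x)$ is $\pi_C$.

In Corollary 2, $c=\pi_C$ and $T_j=\bar F_{j'}$, so $B_j$ has mass $\alpha=1/(1+\Gamma)$. Thus $B_j\ge0$ and (C2) together say that $0\le B_j\le G_{j'}$. By (8), this is $\bar F_{j'}\sim_\Gamma G_{j'}$. With $k=\Gamma-\Gamma^{-1}$, the identity $\mu\wedge\nu=\mu-(\mu-\nu)_+$ gives
$$
\|A_z\wedge B_{z'}\|=\alpha-k^{-1}\|(R_z-\bar F_z)_+\|,
$$
$$
\|B_z\wedge(G_{z'}-A_{z'})\|=\alpha-k^{-1}\big\|\{R_{z'}+\bar F_{z'}-(\Gamma+\Gamma^{-1})G_{z'}\}_+\big\|.
$$
Since $k\alpha=1-\Gamma^{-1}$, condition (C3) becomes (3). ∎

### B.4 Proof of Theorem 2

**Part (i).** Fix $x$ at which each $\phi_z$ is $M_z$-integrable. Apart from normalization, (C1) says that $W_z(y)\in I_z(y)$ almost everywhere. This proves the first claim.

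Otherwise, the pairs $(W_0,W_1)$ satisfying these inclusions form a nonempty, convex, weakly compact subset of $L^2(M_0)\times L^2(M_1)$. Form the Lagrangian with multipliers $q_z$ for normalization, $\xi_j$ for (C2), and $\lambda_j$ for (C3). Its infimum over the multipliers equals the objective at feasible points and $-\infty$ elsewhere.

The Lagrangian is affine in the multipliers and concave in $(W_0,W_1)$. It is norm continuous in $(W_0,W_1)$ by dominated convergence, and hence weakly upper semicontinuous. The minimax theorem therefore lets us maximize first. For fixed multipliers the maximization is pointwise in $y$, and a measurable maximizer can be chosen among the endpoints and kinks. The result is (4).

**Part (ii).** Work on the Borel set of probability one where $\mathcal Q(x)\ne\emptyset$ and each $\phi_z$ is $M_z$-integrable. The map
$$
Q\mapsto\int(\phi_0+\phi_1-t)\,dQ_{01}
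$$
is jointly Borel in $(x,Q)$. It is continuous on $\mathcal Q(x)$, because $Q_{01}^z\le M_z$ and bounded continuous functions are dense in $L^1(M_z)$. It therefore attains a maximum. By the fixed-$x$ form of Theorem 1(i), that maximum is the integrand in (5).

Applying the selection theorem to the superlevel sets shows that the maximum is Borel in $x$. Applying it to the set of maximizers gives a Borel maximizer. By Lemma A.1, the left side of (5) equals
$$
\Phi(t)=\max_{\mathfrak P}\ \Pr(U=01)\,(\theta-t).
$$
Throughout $\mathfrak P$ we have $0<\mathbb E\{\pi_C(X)\}_+\le\Pr(U=01)\le1$. Hence $\Phi$ is finite and continuous, and it decreases with slope bounded away from zero. It has a unique root. At that root, every law in $\mathfrak P$ has $\theta\le t$, and a maximizer has $\theta=t$. ∎

### B.5 Proof of Proposition 1

If $u^*$ has probability $c\ge\underline c$, the first step in the proof of Lemma A.2 gives $G_z\in\mathcal G_z(c)\subseteq\mathcal G_z(\underline c)$.

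Conversely, choose stratum probabilities that attain $\underline c$. In arm $z$, give $u^*$ the law $G_z$. Give the other nonempty strata in its cell the law $(p_zF_z-\underline cG_z)/(p_z-\underline c)$, and give each remaining stratum the observed law of its own cell. Couple the arms independently within strata. This reproduces the observed law and satisfies (1). ∎

### B.6 Proof of Theorem 3

For $\Lambda\le\Gamma<\infty$, put $k=\Gamma-\Gamma^{-1}$, $\alpha=1/(1+\Gamma)$ and $h_{zj}=(dR_{zj}/dG_z-\Gamma^{-1})/k$. By (8), an array is $\Gamma$-realizable if and only if there are jointly distributed $Y_z\sim G_z$ and $H_j\sim\mathrm{Bernoulli}(\alpha)$ with
$$
\Pr(H_j=1\mid Y_z)=h_{zj}(Y_z)\quad\text{on every edge}. \tag{11}
$$

**Part (i).** Here $\Gamma=\Lambda$. Each edge prescribes a joint law of $(Y_z,H_j)$ with marginals $G_z$ and $\mathrm{Bernoulli}(\alpha)$. If the graph is a forest, choose a root in each tree and generate every other vertex conditionally on its parent. This gives (11).

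Suppose instead that there is a cycle. Let every $G_z$ be uniform on $[0,1]$. Take $h_{zj}=\mathbf 1_{[\alpha,2\alpha)}$ on one edge of the cycle and $h_{zj}=\mathbf 1_{[0,\alpha)}$ on all other edges. Following (11) around the cycle, we find for one arm that the events $\{Y_z<\alpha\}$ and $\{\alpha\le Y_z<2\alpha\}$ agree almost surely. This is impossible.

**Part (ii).** Put
$$
\beta=\frac1{1+\Lambda},\qquad \underline h=\frac{\Lambda^{-1}-\Gamma^{-1}}k,\qquad \overline h=\frac{\Lambda-\Gamma^{-1}}k.
$$
Each $h_{zj}$ takes values in $[\underline h,\overline h]$ and has mean $\alpha=\beta\overline h+(1-\beta)\underline h$. The left side of (6) is increasing in $\kappa$. Multiplying out therefore shows that $\Gamma\ge\kappa_m(\Lambda)$ is equivalent to
$$
\beta(m\overline h-1)\le(m-1)\underline h. \tag{12}
$$
At $\kappa=(m-1)\Lambda$, the right side of (6) minus the left side equals $(\Lambda+1)\{1-(m-1)/\Lambda\}$. Thus $\kappa_m(\Lambda)\ge(m-1)\Lambda$ exactly when $\Lambda\ge m-1$.

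*Sufficiency.* Both sufficiency claims follow if we treat $\Gamma\ge\max\{\kappa_m(\Lambda),(m-1)\Lambda\}$. For such $\Gamma$, inequality (12) holds, $(m-1)\overline h\le1$, and $m\underline h\le m\alpha\le1$.

Fix an arm, drop its index, and put $\ell=(\sum_jh_j-1)_+/(m-1)$. Since
$$
\sum_jh_j\le\min_jh_j+(m-1)\overline h\le\min_jh_j+1,
$$
we have $\ell\le\min_jh_j$. Next,
$$
\mathbb E\Big(\sum_jh_j-1\Big)_+\le\frac1m\sum_j\mathbb E(mh_j-1)_+\le\beta(m\overline h-1)_+\le(m-1)\underline h.
$$
The first step is convexity. The second bounds a convex function by its chord on $[\underline h,\overline h]$ and uses $m\underline h\le1$. The third is (12).

It follows that $\mathbb E\ell\le\underline h\le\mathbb E\min_jh_j$. Some convex combination $f$ of $\ell$ and $\min_jh_j$ therefore has mean $\underline h$. Given $Y_z$, let $H\in\{0,1\}^m$ equal

- the all-ones vector with probability $f$;
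- the $j$th unit vector with probability $h_j-f$, for each $j$;
- the zero vector with probability $1-\sum_jh_j+(m-1)f$.

These probabilities are nonnegative because $\ell\le f\le\min_jh_j$, and they satisfy (11). Unconditionally, the all-ones vector has probability $\underline h$, and each unit vector has probability $\alpha-\underline h$. This law does not depend on the arm, so gluing applies.

*Necessity.* Let $\Lambda\ge m-1$, so that $m\beta\le1$, and let every $G_z$ be uniform on $[0,1]$. Let $dR_{zj}/dG_z$ equal $\Lambda$ on an interval of length $\beta$ and $\Lambda^{-1}$ elsewhere. In arm 2, use disjoint intervals for the $m$ strata. In all other arms, use $[0,\beta)$ for every stratum.

A realization of this array must have $\Gamma\ge\Lambda$, and it supplies labels satisfying (11). Put $N=\sum_jH_j$. Arm 1 gives
$$
\mathbb E(N-1)_+\ge\mathbb E\big[(N-1)\mathbf 1\{Y_1<\beta\}\big]=\beta(m\overline h-1).
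$$
In arm 2, let $i$ be the index of the interval containing $Y_2$, with $i=1$ if there is none. Then $h_{2j}(Y_2)=\underline h$ for every $j\ne i$. Since $(N-1)_+\le N-H_i$,
$$
\mathbb E(N-1)_+\le(m-1)\underline h.
$$
Together these inequalities give (12). ∎

### B.7 Proof of Proposition 2

If $G_z$ has mean $g=\alpha+s$, then $R_z=(\rho+1)F_z-\rho G_z$ has mean $r=1-\alpha-\rho s$. The inequalities $r\le\Gamma g$ and $1-r\ge(1-g)/\Gamma$ each reduce to $s\ge0$. The inequalities $r\ge g/\Gamma$ and $1-r\le\Gamma(1-g)$ reduce to
$$
s\le\frac{\Gamma-1}{\rho\Gamma+1}\qquad\text{and}\qquad s\le\frac{\Gamma-1}{\rho+\Gamma}.
$$
For $\rho\ge1$ the first bound implies the second, so Corollary 1 gives the square $[0,\bar s]^2$. The same calculation with $\rho$ replaced by $0$ shows that $\bar F_z\sim_\Gamma G_z$ throughout this square.

It remains to impose (3). Put $\Delta=1-\Gamma^{-1}$ and $u=\Delta-(\rho+\sigma)s_{z'}$. The signed measure in the second term of (3) has mass $u$ at $1$ and mass $2-\sigma-u$ at $0$. These masses have a negative sum, so (3) becomes
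$$
\rho s_z+\max(0,\ u,\ 2-\sigma-u)\le\Delta.
$$
The first branch holds on the square because $\rho\bar s<\Delta$. The third holds there because $(2\rho+\sigma)\bar s\le\Gamma-\Gamma^{-1}$, which simplifies to $\rho\ge1$. The second is $\rho s_z\le(\rho+\sigma)s_{z'}$, as claimed.

The resulting set is convex and symmetric, and it contains the diagonal of the square. The largest value of $s_1-s_0$ occurs at $s_1=\bar s$ and $s_0=\rho\bar s/(\rho+\sigma)$, and it equals $\bar s\,\sigma/(\rho+\sigma)$. ∎
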